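# Limits of structure-exploiting Lipschitz constant estimation for 1D convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz bound LipSDP for a convolutional neural network (CNN) is the value of a semidefinite program that grows with the input length. Dissipativity-based methods avoid this growth but lose accuracy. We show that average pooling makes such a loss unavoidable. For 1D ReLU CNNs with $l$ layers, kernel sizes at most three and pooling windows of size two, it is PSPACE-hard to find any valid Lipschitz bound within a factor $2^{l^{1-\varepsilon}}$ of LipSDP. The proof encodes a stochastic game in the energy flow through the pooling layers. The exponent is nearly optimal, because the known layer-wise program loses at most $2^l$. With maximum pooling, described by diagonal quadratic constraints, the unrolled bound instead has an exact reformulation of polynomial size. For the true Lipschitz constant, we also prove an unconditional lower bound on the cost of checking certificates.

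## 1. Introduction

The Lipschitz constant of a neural network measures its sensitivity to input perturbations. Computing it is NP-hard (Virmaux and Scaman, 2018), and hardness persists for approximation and for restricted architectures (Jordan and Dimakis, 2020; Dewasurendra and Jayawardhana, 2026). The usual reference for tractable upper bounds is therefore the semidefinite program (SDP) of Fazlyab et al. (2019), called LipSDP, which has one multiplier per neuron. Much later work seeks to reach its accuracy at lower cost, using chordal sparsity (Xue et al., 2022), eigenvalue optimization (Wang et al., 2024) or layer-by-layer recursions (Xu and Sivaranjani, 2024).

A CNN has far more neurons than weights, and LipSDP must be applied to its unrolled Toeplitz form. Pauli et al. (2023) avoid unrolling by realizing convolutions in state space and describing pooling layers by quadratic constraints (QCs). Their linear matrix inequalities (LMIs) for the convolutional layers do not depend on the input length. Related formulations cover 2D CNNs and more general architectures (Gramlich et al., 2023; Pauli et al., 2024). The layer-wise bounds are weaker than the unrolled one, which raises the question of whether better storage functions, supply rates or multipliers can close the gap. Hardness of the true Lipschitz constant does not answer it, since the unrolled bound is the value of a convex and highly repetitive program.

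Our main contribution is a negative answer. With average pooling, no method of polynomial cost in the number of weights comes within a factor $2^{l^{1-\varepsilon}}$ of LipSDP, unless P = PSPACE. Moreover, no family of polynomial-size certificates does so, unless NP = PSPACE. To our knowledge, this is the first hardness result for matching LipSDP itself. We complement it with two upper bounds and with an unconditional lower bound for the true constant.

Succinct descriptions are known to make combinatorial problems PSPACE-hard (Lengauer and Wagner, 1992; Marathe et al., 1998). Those reductions use descriptions in which the copies of a component can be wired individually. A CNN offers only shift-invariant filters and averages, and its relaxation can spread a signal over many positions. The main work below is to force the relaxed signal onto a binary tree, with an error that does not grow exponentially in the depth.

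Section 2 states the problem, and Section 3 proves the hardness result. Section 4 gives the complementary bounds, and Section 5 concludes.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $|x|_X^2=x^\top Xx$. For a signal $x=(x_t)_{t\in\mathbb Z}$, we set $\|x\|_X^2=\sum_t|x_t|_X^2$ and call $\|x\|^2=\|x\|_I^2$ its energy. Convolution is denoted by $*$, and $\phi(v)=\max\{v,0\}$ acts entry-wise.

## 2. Problem statement

A 1D CNN with $l$ layers maps $w^0$ to $w^l$ by

$$
x^i=\mathcal P_i(w^{i-1}),\qquad v^i_t=b_i+\sum_{j=0}^{\ell_i-1}K^i_jx^i_{t-j},\qquad w^i_t=\phi(v^i_t). \tag{1}
$$

Here $x^i_t$ is the channel-wise average or maximum of $w^{i-1}_{s_it},\dots,w^{i-1}_{s_it+s_i-1}$, and $s_i=1$ means that there is no pooling. The input length $N$ is a multiple of the *total stride* $S=s_1\cdots s_l$. Layer $i$ has the positions $0\le t<N/(s_1\cdots s_i)$, and its signals are zero elsewhere.

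The *size* of a CNN is the bit length of its description, with rational kernels and biases. By $\mathrm{Lip}$ we denote the supremum over $N$ of its $\ell_2$ Lipschitz constant.

To state LipSDP, we drop the biases and regard the signals as increments. Let $\gamma_N$ be the infimum of all $\gamma\ge0$ for which there are diagonal matrices $\Lambda_{i,t},\Sigma_{i,t}\succeq0$ with

$$
\gamma^2\|w^0\|^2-\|w^l\|^2+2\sum_{i,t}(w^i_t-v^i_t)^\top\Lambda_{i,t}w^i_t+\sum_{i\in\mathcal I_{\max}}\sum_t\Big(|x^i_t|^2_{\Sigma_{i,t}}-\sum_{j=0}^{s_i-1}|w^{i-1}_{s_it+j}|^2_{\Sigma_{i,t}}\Big)\ge0. \tag{2}
$$

The set $\mathcal I_{\max}$ indexes the layers with maximum pooling. The inequality must hold for all $w^0,\dots,w^l$ and all $x^i$, $i\in\mathcal I_{\max}$. The remaining $x^i$ and all $v^i$ are given by the linear equations in (1).

Without maximum pooling, (2) is LipSDP-Neuron for the unrolled network. The last sum is the maximum pooling QC of Pauli et al. (2023), with position-dependent multipliers. We set $\gamma_{\mathrm{SDP}}=\sup_N\gamma_N$, so that $\mathrm{Lip}\le\gamma_{\mathrm{SDP}}$.

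For networks without maximum pooling, the *layer-wise bound* $\gamma_{\mathrm{LW}}$ is the infimum of all $\gamma$ for which there are symmetric $X_i$ and diagonal $\Lambda_i\succeq0$ with $X_0=S\gamma^2I$, $X_l\succeq I$ and

$$
\|x\|^2_{X_{i-1}}-\|w\|^2_{X_i}+2\sum_t\big(w_t-(K^i*x)_t\big)^\top\Lambda_iw_t\ge0,\qquad i=1,\dots,l, \tag{3}
$$

for all finitely supported $x,w$. By the Kalman–Yakubovich–Popov (KYP) lemma, recalled in Appendix 2, these are the LMIs of Pauli et al. (2023), with semidefinite multipliers and storage matrices allowed.

The dimension of (2) is at least $S$, which can be exponential in the size of the CNN. The LMIs for (3) have polynomial size.

**Problem 1.** Given a CNN, find a number $\gamma$ with
$$\mathrm{Lip}\le\gamma\le\alpha\,\gamma_{\mathrm{SDP}}$$
in time polynomial in its size, for a factor $\alpha$ that is as small as possible.

We also consider the easier task of checking a bound. A *certificate system* is an algorithm that receives a CNN, a rational $\gamma$ and a certificate, and accepts only if $\mathrm{Lip}\le\gamma$. Checking a rational solution of sufficient linear or bilinear matrix inequalities is an example.

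## 3. Hardness of Lipschitz constant estimation with average pooling

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Consider bias-free CNNs with kernel sizes at most three, in which all pooling is average pooling with window two. It is PSPACE-hard to distinguish the cases*
$$\mathrm{Lip}>2^{l^{1-\varepsilon}}\qquad\text{and}\qquad\gamma_{\mathrm{SDP}}\le1 .$$

The first case concerns the true Lipschitz constant. The theorem therefore applies to every valid estimator, whether or not it is derived from (2).

**Corollary 2.** *For these CNNs, the following statements hold.*

1. *If Problem 1 is solvable with $\alpha=2^{l^{1-\varepsilon}}$, then P = PSPACE.*
2. *If a polynomial-time certificate system has polynomial-size certificates for bounds within this factor, then NP = PSPACE.*
3. *Suppose that the factor $\alpha=1+\delta$ can be achieved in time $S^a\,\mathrm{poly}(\mathrm{size},1/\delta)$ for some $a<1$. Then satisfiability of CNF formulas with $\nu$ variables and $m$ clauses is decidable in time $2^{a\nu}\mathrm{poly}(\nu,m)$, contrary to the strong exponential time hypothesis.*

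Section 3.1 reduces the proof to statements about energies. Sections 3.2 and 3.3 provide the components, Section 3.4 assembles them into a game, and Section 3.5 amplifies the resulting gap.

### 3.1 Relaxed and switching trajectories

Throughout Section 3, networks have no biases and no maximum pooling, and signals are finitely supported on $\mathbb Z$.

**Definition 3.** A *relaxed trajectory* assigns a vector from a common Euclidean space to every entry of every signal. These vectors satisfy the linear equations in (1), and at every neuron
$$\langle w-v,w\rangle\le0,\qquad\text{equivalently}\qquad|2w-v|\le|v|. \tag{4}$$
A *switching trajectory* has scalar entries, satisfies the linear equations, and has $w\in\{0,v\}$ at every neuron. The suprema of $\|w^l\|/\|w^0\|$ over the two classes are $G_{\mathrm{rel}}$ and $G_{\mathrm{sw}}$.

Relaxed trajectories describe the dual of LipSDP; see Wang et al. (2022) for this viewpoint.

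**Lemma 4.** $\gamma_{\mathrm{SDP}}\le G_{\mathrm{rel}}$.

*Proof.* Fix $N$ and choose $C$ with $\|v^i\|^2\le C\|w^{i-1}\|^2$ for all $i$. Put $\lambda_l=2$ and $\lambda_{i-1}=C\lambda_i+1$. Since $2(w-v)w\ge w^2-v^2$, inequality (2) holds strictly for $\Lambda_{i,t}=\lambda_iI$ and $\gamma^2=\lambda_0$. Hence there is no duality gap.

The dual variable is a positive semidefinite matrix. Writing it as a Gram matrix shows that $\gamma_N^2$ is the maximum of $\|w^l\|^2$ over vector-valued signals of length $N$ with $\|w^0\|=1$ and (4). Setting $w=0$ at all other positions extends these signals to a relaxed trajectory. ∎

A switching trajectory need not correspond to an activation pattern that occurs. Weakly coupled extra inputs remove this difficulty.

**Lemma 5.** *Consider a network with kernel sizes at most three, whose weights have magnitude at most two and are signed square roots of rationals. Let $\eta\in(0,1)$. In time polynomial in its size and in $\log(1/\eta)$, one can construct a rational CNN with the same depth, kernel sizes and pooling that satisfies*
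$$\mathrm{Lip}\ge G_{\mathrm{sw}}-\eta,\qquad\gamma_{\mathrm{SDP}}\le G_{\mathrm{rel}}+\eta .$$
*Here $G_{\mathrm{sw}}$ and $G_{\mathrm{rel}}$ refer to the given network.*

The proof is in Appendix 1.

### 3.2 Energy inequalities for convolutional layers

A *folding layer* applies the two neurons $\phi(v)$ and $\phi(-v)$ to every entry $v$ of a convolution. The next layer reads only their sum $y$, which we call the output. Norm-preserving absolute values of this kind are also used by Anil et al. (2019).

In a relaxed trajectory, the two neurons lie within distance $|v|/2$ of $v/2$ and $-v/2$, respectively, so $|y|\le|v|$. In a switching trajectory, $y$ can be chosen from $\{v,-v,0\}$, independently for each entry.

Folding layers implement the following operations. All except the delay act at a single position.

| Operation | Kernels | Relaxed trajectories satisfy | Switching can produce |
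|---|---|---|---|
| delay by $d$ | $d$ unit shifts | $\lvert y_t\rvert\le\lvert x_{t-d}\rvert$ | $y_t=x_{t-d}$ |
| copy | $(x,x)/\sqrt2$ | $\lvert y_1\rvert,\lvert y_2\rvert\le\lvert x\rvert/\sqrt2$ | $y_1=y_2=x/\sqrt2$ |
| add | $(x_1+x_2)/\sqrt2$ | $\lvert y\rvert\le(\lvert x_1\rvert+\lvert x_2\rvert)/\sqrt2$ | $y=(x_1+x_2)/\sqrt2$ |
| merge | $H$, then add | $\lvert y\rvert^2\le\lvert x_1\rvert^2+\lvert x_2\rvert^2$ | $y=x_1$ or $y=x_2$ |
| split | copy, then $H$ | $\lvert y_1\rvert^2+\lvert y_2\rvert^2\le\lvert x\rvert^2$ | $(x,0)$ or $(0,x)$ |

Here $H$ is the folding layer with the orthogonal kernel $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)/\sqrt2$. Idle channels pass through folding layers with identity kernel. None of these operations increases energy.

A *module* is a sequence of layers with input $x$ and output $y$. Its *dissipation* is $D=\|x\|^2-\|y\|^2$. A *slot* is a pair of a channel and a position.

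In the analysis, we *mark* the slots that an intended signal may occupy. The energy on the unmarked slots is the *stray energy*, denoted by $B_{\mathrm{in}}$ at the input and $B_{\mathrm{out}}$ at the output. If the marked output energy is at most the marked input energy, then

$$B_{\mathrm{in}}\le B_{\mathrm{out}}+D. \tag{5}$$

### 3.3 Energy inequalities for pooling layers

To *pool* a signal $z$ means to apply average pooling with window two, followed by a folding layer with weight $\sqrt2$. Thus $|y_t|\le|z_{2t}+z_{2t+1}|/\sqrt2$.

The *decimator* copies its input, delays one copy by one step, merges the copies, and pools. It imitates the subsampling $y_t=x_{2t}$.

**Lemma 6.** *For every input supported on $2\mathbb Z$, the decimator has a switching trajectory with $y_t=x_{2t}$.*

*Let $\rho\ge2$ be an integer and $T\subseteq\rho\mathbb Z$. Mark the output positions $T$ and the input positions $2T$. Every relaxed trajectory has $D\ge0$, and there are numbers $O_t\ge0$ such that*
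$$|y_t|^2\le|x_{2t}|^2+O_t,\qquad\sum_{t\in T}O_t\le\frac3\rho B_{\mathrm{out}}+2\rho D,\qquad B_{\mathrm{in}}\le\Big(1+\frac3\rho\Big)B_{\mathrm{out}}+3\rho D. \tag{6}$$

*Proof.* For the first claim, let the merge select the undelayed copy at even positions and the delayed copy at odd positions.

For a relaxed trajectory, define
$$o_t=\tfrac12|x_{2t+1}|^2,\qquad O_t=o_{t-1}+o_t,\qquad U_t=\tfrac12|x_{2t}|^2+o_{t-1},\qquad V_t=\tfrac12|x_{2t}|^2+o_t .$$
The numbers $W_t=U_t+V_t=|x_{2t}|^2+O_t$ sum to $\|x\|^2$. The merged signal has squared magnitude at most $U_t$ at position $2t$ and at most $V_t$ at position $2t+1$. Therefore
$$D_t:=W_t-|y_t|^2\ge\tfrac12\big(\sqrt{U_t}-\sqrt{V_t}\big)^2\ge0,\qquad\sum_tD_t=D .$$
This gives the first inequality in (6). It also gives
$$|o_t-o_{t-1}|=|V_t-U_t|\le2\sqrt{D_tW_t}\le W_t/\rho+\rho D_t .$$

Fix $t\in\rho\mathbb Z$ and let $I=\{t+1,\dots,t+\rho-1\}$. For each $j\in I$, telescoping and $o_{j-1}+o_j\le W_j$ yield
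$$o_t+o_{t+\rho-1}\le W_j+\sum_{i\in I}|o_i-o_{i-1}| .$$
We average over $j\in I$, use $1/(\rho-1)+1/\rho\le3/\rho$, and sum over $t\in\rho\mathbb Z$. The result is
$$\sum_{t\in T}O_t\le\sum_{t\in\rho\mathbb Z}O_t\le\frac3\rho\sum_{t\notin\rho\mathbb Z}W_t+\rho D\le\frac3\rho(B_{\mathrm{out}}+D)+\rho D .$$
This implies the second inequality. The third follows from
$$B_{\mathrm{in}}=\sum_{t\notin T}W_t+\sum_{t\in T}O_t\le B_{\mathrm{out}}+D+\sum_{t\in T}O_t .\qquad∎$$

Because of the factor $1+3/\rho$, we can use $\rho$ decimators while amplifying stray energy only by a constant. The lemma is useful only if the output energy already lies near a sublattice. The next module creates this property without any assumption on its output.

Let $n$ be a power of two. The *parity module* consists of three stages.

1. *Spreading.* For $d=2,4,\dots,n$: copy, delay one copy by $d$, and merge.
2. *Filtering.* Apply an ordinary layer $w_t=\phi(v_t)$ to the spread signal $z$, where
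$$v_t=(z_t+2z_{t-1}-z_{t-2})/\sqrt8 ,$$
and pool $w$.
3. *Gathering.* For $d=1,2,4,\dots,n/2$: split, delay one branch by $d$, and add.

**Lemma 7.** *Every relaxed trajectory of the parity module satisfies*
$$\sum_{t\text{ odd}}|x_t|^2\le3D .$$
*Every nonnegative $y$ supported on $2n\mathbb Z$ is the output of a switching trajectory whose input is nonnegative, is supported on $2\mathbb Z$, and satisfies $\|y\|=(1-\frac1{4n})\|x\|$.*

*Proof.* In the filtering stage, set
$$h_t=(z_t+z_{t-2})/\sqrt8,\qquad e=v-w,\qquad f_t=(w_{2t}-w_{2t+1})/\sqrt2 .$$
The filters that produce $v$ and $h$ have squared gains $(1+\sin^2\omega)/2$ and $(\cos^2\omega)/2$. Hence $\|z\|^2=\|v\|^2+\|h\|^2$. By (4), $\|v\|^2\ge\|w\|^2+\|e\|^2$, and pooling dissipates at least $\|f\|^2$. The dissipation $D_2$ of this stage is thus at least $\|h\|^2+\|e\|^2+\|f\|^2$.

Expanding the definitions gives $\sqrt2\,z_{2t-1}=v_{2t}-v_{2t+1}+h_{2t}+h_{2t+1}$, that is,
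$$z_{2t-1}=f_t+\frac{e_{2t}-e_{2t+1}}{\sqrt2}+\frac{h_{2t}+h_{2t+1}}{\sqrt2}.$$
The energy of $z$ at odd positions is therefore at most $(\|f\|+\|e\|+\|h\|)^2\le3D_2$.

All delays in the spreading stage are even, so this stage does not increase the energy at even positions. Let $D_1$ be its dissipation. By (5), the odd energy of $x$ is at most $3D_2+D_1\le3D$.

For the second claim, consider an input spike of height $a$ at an even position $t_0$. Spreading can turn it into $n$ spikes at $t_0,t_0+2,\dots,t_0+2n-2$, with height $a/\sqrt n$ and alternating signs. With $w=v$, the pooled signal is $(3z_{2t}-z_{2t-2})/4$. Its magnitude is $3a/(4\sqrt n)$ at position $t_0/2$ and $a/\sqrt n$ at the next $n-1$ positions. We make these entries positive and switch off the one remaining entry.

Each gathering step delays the first member of each consecutive pair of spikes onto the second. One spike of height $(1-\frac1{4n})a$ remains, at position $t_0/2+n-1$. For output spikes at mutual distance at least $2n$, these trajectories use disjoint neurons and can be superposed. ∎

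### 3.4 A network that evaluates a stochastic game

A *stochastic formula* is a CNF formula with $\nu$ ordered variables, each declared existential or random (Papadimitriou, 1985). The variables are set in order. A player sets the existential ones, knowing all earlier values, and fair coins set the random ones. The *value* is the largest probability with which the player can satisfy all clauses.

It is PSPACE-hard to distinguish value $1$ from value at most $1/2$; see Condon et al. (1997). Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ (Shamir, 1992; Goldwasser and Sipser, 1986; Fürer et al., 1989). A last block of existential variables can hold the gate values of the verifier's circuit.

Fix a stochastic formula with $m\ge2$ clauses. Let $r$ be the least power of two with $r\ge\max\{\nu,2\}$, put
$$g=\frac1{2\cdot10^4\,rm},$$
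and let $n$ be the least power of two with $n\ge1/g$.

We use channels $(k,\sigma)$ with $k=1,\dots,m$ and $\sigma\in\{0,1\}$. The bit $\sigma$ records whether clause $k$ is already satisfied, as in the reduction of Papadimitriou and Tsitsiklis (1987) for partially observed decision processes.

The *branching module* for variable $i$ has intermediate channels $(k,\sigma,b)$ with $b\in\{0,1\}$, called ports. The port $(k,\sigma,b)$ is fed by input channel $(k,1)$ if $\sigma=1$ or if setting variable $i$ to $b$ satisfies clause $k$. Otherwise it is fed by $(k,0)$. The module performs three steps.

1. It distributes each input channel to the ports it feeds by splits. A channel that feeds no port is discarded.
2. It delays the ports with $b=1$ by $r$.
3. It forms output $(k,\sigma)$ from the ports $(k,\sigma,0)$ and $(k,\sigma,1)$. It merges them if variable $i$ is existential and adds them if it is random.

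The *block* of the formula maps one channel $u$ to one channel $y$. From input to output, it consists of:

- (a) a folding layer that writes $u/\sqrt m$ to every channel $(k,1)$ and zero to every channel $(k,0)$;
- (b) for $i=\nu,\dots,1$, a decimator on all channels followed by the branching module for variable $i$;
- (c) a folding layer that sums the channels $(k,0)$ with weights $1/\sqrt m$;
- (d) $\log_2r$ decimators;
- (e) the parity module;
- (f) $\log_2(2n)$ decimators.

The block has $O(m)$ channels, depth polynomial in $\nu$ and $m$, and total stride $4rn2^\nu$.

We mark slots going backwards from the parity module. At its input we mark $2\mathbb Z$. Each decimator in (d) doubles the marked positions, so $2r\mathbb Z$ is marked at the output of (c).

In part (b), certain positions carry a *label*, which is a partial assignment. At the output of (b), every position in $2r\mathbb Z$ has the empty label. If output position $t$ of a branching module has label $\pi$, then its input position $t-br$ receives the label $\pi b$. This labels each point of $r\mathbb Z$ exactly once. The preceding decimator passes the label of position $t$ to its input position $2t$, so the labeled set is again $2r\mathbb Z$.

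At a position with label $\pi$, we mark channel $(k,1)$ if $\pi$ satisfies a literal of clause $k$, and channel $(k,0)$ otherwise. By construction, both ports of a marked output slot with label $\pi$ are fed by marked input slots, whose labels are $\pi0$ and $\pi1$.

**Proposition 8.**

1. *If the formula has value $1$, then every nonnegative $y$ is the output of a switching trajectory of the block with $u\ge0$ and $\|y\|\ge(1-g/4)\|u\|$.*
2. *If it has value at most $1/2$, then every relaxed trajectory of the block satisfies $\|y\|\le(1-g/2)\|u\|$.*

*Proof of part 1.* We construct the signals backwards. By Lemmas 6 and 7, parts (d) to (f) produce $y$ from a nonnegative signal on $2r\mathbb Z$, with gain $1-\frac1{4n}\ge1-g/4$. For each spike of height $a$ in that signal, we put $a/\sqrt m$ on the $m$ marked input slots of (c) at the same position.

We now follow a strategy that wins with probability one. At an existential variable, the marked slots of the chosen child receive the amplitude of the parent. At a random variable, those of both children receive this amplitude divided by $\sqrt2$. The splits send each amplitude to the appropriate port, and the merge or addition reproduces the parent. The inputs of the decimators lie on even positions. Thus no energy is lost in (b) and (c).

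Every complete assignment that is reached satisfies all clauses. Its marked channels are the $(k,1)$, and they carry equal amplitudes. Layer (a) produces such a signal without loss. ∎

*Proof of part 2.* Let $D=\|u\|^2-\|y\|^2$. The dissipations of the modules are nonnegative and sum to $D$.

*Step 1: stray energy.* By Lemma 7, the stray energy at the input of (e) is at most three times the dissipation of (e). We propagate this bound backwards. Layer (c) and the branching modules satisfy (5). The decimators satisfy (6) in each channel, with $\rho=2,4,\dots,r$ in (d) and with $\rho=r$ in (b).

The sum of $3/\rho$ over these decimators is at most $3+3\nu/r\le6$. At every module boundary in (b), the stray energy is therefore at most
$$B:=3e^6rD\le1211\,rD .$$
Let $O$ be the sum of the numbers $O_t$ over the marked output slots of all decimators in (b). By (6),
$$O\le\frac{3\nu}{r}B+2rD\le3635\,rD .$$

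*Step 2: the value of the game.* For a complete assignment $\pi$, let $q(\pi)=1$ if it satisfies all clauses, and $q(\pi)=1-1/m$ otherwise. For a partial assignment, let $q(\pi)$ be the maximum or the mean of $q(\pi0)$ and $q(\pi1)$, according to whether the next variable is existential or random. Then
$$\tfrac12\le q\le1,\qquad q(\emptyset)\le1-\frac1{2m}.$$
For a signal $x$ at a module boundary in (b), define
$$\Phi=\sum_{\text{marked slots}}\frac{|x|^2}{q(\text{label})}.$$

A complete assignment $\pi$ satisfies at most $mq(\pi)$ clauses. Hence $\Phi\le\|u\|^2$ after layer (a). By (6) and $q\ge1/2$, the decimators increase $\Phi$ by at most $2O$ in total.

A branching module does not increase $\Phi$. To see this, let $z$ be the vector in a marked output slot with label $\pi$, and let $p_0,p_1$ be the vectors in its two ports. Then
$$\frac{|z|^2}{q(\pi)}\le\frac{|p_0|^2}{q(\pi0)}+\frac{|p_1|^2}{q(\pi1)} .$$
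For a merge, this holds because $q(\pi)$ is the maximum. For an addition, it is the Cauchy–Schwarz inequality. Finally, the ports fed by one input slot together carry at most the energy of that slot.

*Step 3: conclusion.* At the output of (b), all labels are empty. The total energy there is at most $q(\emptyset)\Phi+B$, and the remaining modules do not increase it. Thus
$$\|u\|^2-D\le\Big(1-\frac1{2m}\Big)\|u\|^2+2O+B .$$
It follows that $\|u\|^2/(2m)\le10^4\,rD$, that is, $D\ge g\|u\|^2$. The claim follows from $\sqrt{1-g}\le1-g/2$. ∎

### 3.5 Amplification of the gap

*Proof of Theorem 1.* Let $l_0$ be the depth of the block, and choose an integer $R\ge(24\,l_0/g)^{1/\varepsilon}$ of polynomial magnitude. We concatenate $R$ blocks and one ordinary neuron that reads the last output. The depth is $l=Rl_0+1$.

Set $\eta=(1-g/2)^R$. If the value of the formula is at most $1/2$, Proposition 8 gives $G_{\mathrm{rel}}\le\eta$. If the value is $1$, we start from a single output spike and apply its first part $R$ times. This gives
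$$G_{\mathrm{sw}}\ge(1-g/4)^R\ge(1+g/4)^R\eta\ge2^{gR/4}\eta\ge4\cdot2^{l^{1-\varepsilon}}\eta ,$$
because $gR/4\ge6\,l_0R^{1-\varepsilon}\ge3\,l^{1-\varepsilon}\ge l^{1-\varepsilon}+2$.

We apply Lemma 5 with this $\eta$ and divide the last kernel by $2\eta$, which divides both $\mathrm{Lip}$ and $\gamma_{\mathrm{SDP}}$ by $2\eta$. The resulting CNN has $\gamma_{\mathrm{SDP}}\le1$ in the first case and $\mathrm{Lip}>2^{l^{1-\varepsilon}}$ in the second. The construction takes polynomial time. ∎

*Proof of Corollary 2.* A bound as in part 1 distinguishes the two cases of Theorem 1. Certificates as in part 2 put the complement of every PSPACE language in NP.

For part 3, declare all variables existential and use one block and a final neuron, so that $S=2^\nu\mathrm{poly}(\nu,m)$. Apply Lemma 5 with $\eta=g/16$. A satisfiable formula gives $\mathrm{Lip}\ge1-5g/16$, and an unsatisfiable one gives $\gamma_{\mathrm{SDP}}\le1-7g/16$. Accuracy $\delta=g/16$ separates the two. ∎

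**Remark 9.** Theorem 1 also holds for a fixed input length and a scalar output produced by a fully connected layer. Place the output spike at position $2l$. All entries on which it depends exist for $N=(2l+1)S$, and the other entries can be set to zero. Append a flattening operation and a linear layer that selects this output. The lower bound is preserved, and $\gamma_N$ does not increase.

## 4. Complementary bounds

### 4.1 Accuracy of semidefinite programs of polynomial size

**Theorem 10.**

1. *For a CNN without average pooling, $\gamma_{\mathrm{SDP}}^2$ is the optimal value of an explicit SDP of polynomial size. Maximum pooling is allowed.*
2. *For a CNN without maximum pooling, $\gamma_{\mathrm{LW}}\le2^l\gamma_{\mathrm{SDP}}$, regardless of channel numbers, kernel sizes and pooling windows.*

The proof is in Appendix 2. By part 1, the obstruction in Theorem 1 comes from the linear pooling operation. By part 2, the layer-wise method attains $\log_2\alpha=l$, whereas Theorem 1 rules out $\log_2\alpha=l^{1-\varepsilon}$ unless P = PSPACE.

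### 4.2 Certificates for the true Lipschitz constant

If accuracy is measured against the true constant, no complexity assumption is needed.

**Theorem 11.** *There is a constant $c$ with the following property. Consider CNNs with at most $c$ channels, kernel sizes at most two, and pooling of either one type with window two. It is NEXP-hard to distinguish $\mathrm{Lip}=0$ from $\mathrm{Lip}\ge1$.*

*Moreover, let $a<1$. No certificate system running on a multitape Turing machine in time $O(S^a+\mathrm{poly}(\mathrm{size}))$ certifies a bound below one for all such networks with $\mathrm{Lip}=0$.*

The proof, in Appendix 3, uses the stack encoding of Siegelmann and Sontag (1995). Sälzer et al. (2025) give related NEXP-hardness results for transformer satisfiability. Our reduction relies on exact real inputs, and the network outputs in it are exponentially small in $S$.

## 5. Conclusion and future work

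Weight sharing does not make LipSDP efficiently computable, or even approximable within $2^{l^{1-\varepsilon}}$, for 1D CNNs with average pooling, unless P = PSPACE. A loss of accuracy is therefore inherent in every method whose cost is polynomial in the description of the network. These are worst-case results, and they do not predict the gap on a particular trained network. A natural next step is to identify conditions on the kernels under which position-independent multipliers are nearly optimal.

## Appendix

### Appendix 1: Proof of Lemma 5

For each channel of each layer $i$, we add two input channels, called controls. They are passed with weight one through layers $1,\dots,i-1$ and are initially connected to nothing else. This changes neither gain. Let $c$ be the largest number of channels in the extended network, and put $M=9c$.

Choose a rational $0<\beta\le\eta/(lM^l)$ of polynomial bit length. We connect each pair of controls to its channel in layer $i$ with weights $\beta$ and $-\beta$, and round the irrational weights with error at most $\beta$. This is the new CNN. In both networks, every convolution has norm at most $M$, and corresponding convolutions differ in norm by at most $M\beta$.

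Replace every neuron by a fixed linear contraction $\Pi$, the same in both networks. Let $J$ and $J'$ be the resulting linear maps of the extended and the new network. Average pooling is a contraction, so telescoping gives
$$\|J'-J\|\le lM^l\beta\le\eta .$$

Consider a relaxed trajectory of the new CNN. By (4), each neuron has a linear contraction $\Delta$ with $\Delta v=2w-v$. For $\Pi=(I+\Delta)/2$, the output is $J'w^0$. Every trajectory of $J$ also satisfies (4), so $\|J\|\le G_{\mathrm{rel}}$. Lemma 4 now gives the upper bound.

Next, consider a switching trajectory of the given network. After a shift by a multiple of $S$, it fits into some input length $N$. It defines a pattern $\Pi\in\{0,1\}$ on the original neurons.

Nonnegative controls pass the ReLUs unchanged, and different positions of a layer average disjoint intervals of the input. The controls can therefore add an arbitrary real offset to each original preactivation in layer $i$, without affecting the original neurons of earlier layers. Proceeding layer by layer, we make the preactivation $+1$ where $\Pi=1$ and $-1$ where $\Pi=0$. Near this input, the derivative with respect to the original input channels is the restriction of $J'$. Hence $\mathrm{Lip}\ge\|w^l\|/\|w^0\|-\eta$. ∎

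### Appendix 2: Proof of Theorem 10

We use the KYP lemma in the following form (Rantzer, 1996). Let $(A,B)$ be controllable with $A$ nilpotent, let $\xi_{t+1}=A\xi_t+Bu_t$ start at rest, and let $\sigma$ be a quadratic form. Then $\sum_t\sigma(\xi_t,u_t)\ge0$ for all finitely supported $u$ if and only if some symmetric $P$ satisfies
$$\sigma(\xi,u)+|\xi|_P^2-|A\xi+Bu|_P^2\ge0\qquad\text{for all }\xi,u .$$

Fix $\gamma>\gamma_{\mathrm{SDP}}$, a large $N$, and multipliers that satisfy (2). We first discard the positions affected by zero padding. Let $I_0=\{0,\dots,N-1\}$. Let $J_i$ be the set of positions whose pooling window lies in $I_{i-1}$, and let $I_i$ be the set of $t$ with $t,\dots,t-\ell_i+1\in J_i$. Then $S|I_l|/N\to1$ as $N\to\infty$. Define
$$\bar\Lambda_i=\sum_{t\in I_i}\Lambda_{i,t},\qquad\bar\Sigma_i=\sum_{t\in J_i}\Sigma_{i,t}.$$

*Part 1.* The maximum pooling operations cut the network into segments. The left side of (2) is a sum of quadratic forms in disjoint sets of variables, one for each segment. Each form is therefore nonnegative.

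Take arbitrary finitely supported signals of a segment, set them to zero outside the sets $J_i$ and $I_i$, and insert them into its form. This restriction does not change $v^i_t$ for $t\in I_i$. If the segment ends at the pooling operation of layer $j$, we drop the nonpositive output terms of the windows outside $J_j$.

Now sum the inequality over all shifts of the original signals. We obtain the inequality of the segment on $\mathbb Z$, with position-independent multipliers $\bar\Lambda_i$. Its input weight is $\bar\Sigma_i$ if it starts at the pooling operation of layer $i$, and $N\gamma^2I$ for the first segment. Its output weight is $s_j\bar\Sigma_j$, and $|I_l|\,I$ for the last segment.

Multiply each inequality by the product of the windows that precede its segment, divided by $S|I_l|$. The output weight of each segment then equals the input weight of the next, and the last output weight is $I$. Thus position-independent multipliers certify the bound $\gamma\sqrt{N/(S|I_l|)}$, which tends to $\gamma$.

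Conversely, such inequalities on $\mathbb Z$ imply (2) for every $N$. By the KYP lemma, each is equivalent to an LMI whose state stores the last $\ell_i-1$ inputs of every convolution in the segment. These LMIs form an SDP of polynomial size with optimal value $\gamma_{\mathrm{SDP}}^2$.

*Part 2.* Put $\Lambda_{0,t}=\gamma^2I/2$. In (2), set all signals except $w^{i-1}$ and $w^i$ to zero, and take $w^i=v^i/2$. This gives
$$\sum_t|v^i_t|^2_{\Lambda_{i,t}}\le4\sum_t|w^{i-1}_t|^2_{\Lambda_{i-1,t}} .$$
Keeping only $w^l$ nonzero gives $2\Lambda_{l,t}\succeq I$.

For a finitely supported $x$, let $w^{i-1}$ equal $x_t$ on the pooling window of each $t\in J_i$, and zero elsewhere. We keep only $t\in I_i$ on the left and sum over all shifts of $x$. This yields
$$\|K^i*x\|^2_{\bar\Lambda_i}\le4\|x\|^2_{\bar\Lambda_{i-1}} .$$

Choose $X_i=\Lambda_i=2\cdot4^{l-i}\bar\Lambda_i/|I_l|$. With $v=K^i*x$, the left side of (3) equals
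$$\|x\|^2_{X_{i-1}}-\|v\|^2_{X_i}+\|w-v\|^2_{X_i}\ge0 .$$
Moreover, $X_l\succeq I$ and $X_0=(4^l\gamma^2N/|I_l|)\,I$. Therefore $\gamma_{\mathrm{LW}}^2\le4^l\gamma^2N/(S|I_l|)$. We let $N\to\infty$ and then $\gamma\to\gamma_{\mathrm{SDP}}$. ∎

### Appendix 3: Proof of Theorem 11

*The machine.* Let $L$ be the set of words $z$ that describe, with padding allowed, a nondeterministic Turing machine accepting $z$ within $2^{|z|}$ steps. Hardwiring an input and padding shows that $L$ is NEXP-hard. A universal machine with a clock accepts $L$ in nondeterministic time $2^{|z|}\mathrm{poly}(|z|)$ (Hennie and Stearns, 1966).

We replace each of its tapes by two binary stacks, let the accepting state repeat forever, and give rejecting configurations no successor. This yields a fixed machine and a power of two $S=2^{|z|}\mathrm{poly}(|z|)$, $S\ge16$, such that $z\in L$ if and only if the machine has a run of $S-1$ steps on $z$.

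We encode control states by integers, and a stack $a_1a_2\dots$, top first, by $s=\sum_j(2a_j+1)4^{-j}$. The code is $0$ for an empty stack. It lies in $[1/4,1/2]$ if the top bit is $0$, and in $[3/4,1]$ if it is $1$.

A transition fixes the old and the new control state. On each stack it does nothing, pushes a given bit $a$, pops a given bit $a$, or tests for emptiness. The corresponding equations are
$$s'=s,\qquad4s'=s+2a+1,\qquad s'=4s-2a-1,\qquad s=s'=0 .$$

*The network.* The input at position $t$ consists of a claimed configuration and two numbers $\tau_t,\xi_t$. Let $\mathrm{init}_t$ be the $\ell_1$ distance of this configuration from the initial one. For each transition, sum the absolute residuals of its equations between positions $t-1$ and $t$. Let $\mathrm{step}_t$ be the least of these sums plus $|\tau_t-9\tau_{t-1}|$.

Let $F_t$ be one at $t=0$ and zero otherwise. Because of zero padding, it is the first difference of a constant channel. A fixed number of layers computes
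$$d_t=\min\{\mathrm{step}_t+F_t,\ \mathrm{init}_t+1-F_t\}+\sum_{\text{stacks}}\big(\phi(-s_t)+\phi(s_t-1)\big)+\phi(\tau_t-1)+|\xi_t|$$
and $e_t=\min\{\phi(\tau_t),F_t\}$.

Then $\log_2S$ pooling layers compute the maxima of these two channels over windows of length $S$. With average pooling and weights two, they compute the sums instead. Calling the results $\bar d$ and $\bar e$, the output is $\phi(\bar e-\bar d)$. Only the first window can give a nonzero output. The number of channels is constant, and the network is constructible in time $\mathrm{poly}(|z|)$.

*The case $z\in L$.* Use an exact run, $\tau_t=9^{t-S}$ and $\xi=0$. The output is $\tau_0$. Changing $\xi_0$ to $\tau_0$ makes it zero, so $\mathrm{Lip}\ge1$.

*The case $z\notin L$.* Suppose that the output is positive for some input. Then $d_t<\delta:=e_0\le\min\{\tau_0,1\}$ for all $t<S$. In particular, $\mathrm{init}_0<\delta$ and $\mathrm{step}_t<\delta$ for $1\le t<S$. By induction, $\tau_t\ge9\tau_{t-1}-\delta\ge8\tau_{t-1}$. Since $\tau_{S-1}<2$, we obtain $\delta<2\cdot8^{1-S}$.

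We show by induction that a true run exists whose codes at time $t$ differ from the claimed ones by at most $(4^{t+1}-1)\delta/3<10^{-3}$. This holds at $t=0$. For the inductive step, take a transition with residuals below $\delta$. If it were not applicable to the true configuration, one of the following would hold:

- The true control state differs from the required one by at least $1$.
- An emptiness test is applied to a code of at least $1/4$.
- For a pop, $4s-2a-1$ lies outside $(-1,2)$ at the true code.

Each contradicts $d_t<\delta$ and the error bound. The transition is therefore applicable. It multiplies the error by at most four and adds at most $\delta$, which completes the induction. The resulting run contradicts $z\notin L$. Hence the network is identically zero, and NEXP-hardness follows.

*Certificates.* Suppose that a certificate system as in the theorem exists. A nondeterministic machine can build the network, guess a bound below one and a certificate, and run the checker. It accepts exactly the complement of $L$. For every sufficiently long $z\notin L$, it has an accepting run of at most $2^{|z|}$ steps, because $S^a\le2^{a|z|}\mathrm{poly}(|z|)$. If $z$ is a sufficiently padded description of this machine, then $z\in L$ if and only if $z\notin L$, a contradiction. ∎
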